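\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\NE}{\mathcal N}
\allowdisplaybreaks
\begin{document}

\title{An Isaacs equation for the set of Nash equilibrium payoffs of stochastic differential games with reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ We consider $N$-player stochastic differential games whose payoffs solve reflected backward stochastic differential equations. Each player has an observed control, and a hidden one which acts on the drift of the public noise. The data are bounded and Lipschitz, the action sets are compact, and strategies are pure with delay. We express the whole set of Nash equilibrium payoffs through the unique viscosity solution of one scalar Isaacs equation, in which the obstacles and the minmax functions appear as gradient constraints. No Isaacs, nondegeneracy or identifiability condition is needed. The same solution gives the $\varepsilon$-equilibrium payoffs for every $\varepsilon$ and decides whether they exist.

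\section{Introduction}

A nonzero-sum stochastic differential game may have many equilibrium payoffs, so the counterpart of the value of a zero-sum game is the set of all of them. Fleming and Souganidis \cite{FS} identified the zero-sum value with the unique viscosity solution of an Isaacs equation. Buckdahn and Li \cite{BL} did the same for payoffs given by reflected backward stochastic differential equations (RBSDEs). Our aim is a theorem of this kind for the set of Nash equilibrium payoffs, that is, of limits of payoffs of approximate equilibria.

For two players who observe each other's controls, Buckdahn, Cardaliaguet and Rainer \cite{BCR} proved under the Isaacs condition that this set is nonempty, and they characterized it. Lin extended their results to BSDE payoffs \cite{L1}. For RBSDE payoffs, Lin \cite{L2} obtained existence and a sufficient condition. These criteria ask for control processes with prescribed properties, and they give no equation for the set. For deterministic games, a description by nonsmooth analysis is due to Averboukh \cite{Av}.

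A separate literature treats controls which are seen only through a noisy signal. Individual equilibria are constructed in \cite{HLP} and, with stopping, in \cite{KL}. Feinstein, Rudloff and Zhang \cite{FRZ} proved a dynamic programming principle for the set of payoffs and represented it as a nodal set of an auxiliary value function. Qiao and Zhang \cite{QZ} described it through a set-valued Hamiltonian, assumed continuous. They asked how to relax that assumption, and they announced an extension to games of the set-valued equations of \cite{IZ}. For discounted two-player repeated games, Sannikov \cite{Sa} found an ordinary differential equation for the boundary of the set. The closest work is that of Faingold and Sannikov \cite{FaS}, which we know only from its abstract. There, under an identifiability condition, the support function of the public equilibrium payoffs solves an elliptic equation and is the long-time limit of the unique solution of a parabolic one.

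With reflection, the equilibrium set does not determine its own past (Example \ref{ex}), so it cannot satisfy a closed backward equation. Reflection also supplies the remedy. The most that player $j$ can obtain against a plan backed by optimal threats is again given by an RBSDE, whose obstacle is his minmax function. The pairs (payoffs, best-reply values) fill, up to closure, a convex subset of $\R^{2N}$ which does obey dynamic programming. We prove that its support function $w$ is the unique viscosity solution of equation \eqref{pde} below. The set $\NE(t,x)$ of Nash equilibrium payoffs is compact and convex, and
\[
\max_{e\in\NE(t,x)}\lambda\cdot e=\inf_{\mu\in\R^N_+}w(t,x,\lambda+\mu,-\mu),\qquad\lambda\in\R^N .
\]
Moreover, $\NE(t,x)\ne\emptyset$ if and only if $w(t,x,\mu,-\mu)=0$ for all $\mu\in\R^N_+$.

This is Theorem \ref{main}. It covers observed controls, hidden drift controls and any mixture of the two, and the diffusion may be controlled and degenerate. We assume compact action sets and bounded Lipschitz data. Lipschitz continuity of the coefficients in time, which our uniqueness proof uses, is not required in \cite{L2}. We do not treat private randomization or subgame perfection.

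Several tools are borrowed. Trigger strategies and Brownian lotteries come from \cite{BCR,L2}. The best-reply BSDE for hidden controls, without obstacle, appears in \cite[Remark 2.4]{QZ}. Multipliers are used as state variables in contract theory \cite{MM}, where participation constraints lead to gradient constraints \cite{MZ}.

Section 2 collects estimates for RBSDEs. Section 3 introduces the game and proves the dynamic programming principle. Section 4 treats the equation. Section 5 contains the results on equilibria, and two of their proofs are given in Section 6.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\F_s)$. Let $(\F^t_s)_{s\ge t}$ be the augmented filtration of $B_\cdot-B_t$. The letter $C$ denotes a constant which may change from line to line. We call a function of $(t,x)$ \emph{regular} if it is bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$, uniformly.

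Let $\tau_0\le\tau_1$ be stopping times. Let $S$ be a bounded continuous adapted process and let $\xi\ge S_{\tau_1}$ be bounded and $\F_{\tau_1}$-measurable. Let $F$ be a generator which is Lipschitz in $(y,z)$ and satisfies $|F|\le L(1+|z|)$. By \cite{EK}, the RBSDE
\[
Y_s=\xi+\int_s^{\tau_1}F(r,Y_r,Z_r)dr+K_{\tau_1}-K_s-\int_s^{\tau_1}Z_r\cdot dB_r,\qquad Y\ge S,\qquad\int_{\tau_0}^{\tau_1}(Y-S)dK=0,
\]
has a unique solution with $K$ continuous and increasing. A very negative constant obstacle gives the ordinary BSDE.

\begin{lemma}\label{est}
(i) We have $|Y|\le\max(\|\xi\|_\infty,\|S\|_\infty)+L\|\tau_1-\tau_0\|_\infty$ and $\E[(\int_{\tau_0}^{\tau_1}|Z|^2dr)^2|\F_{\tau_0}]\le C$, where $C$ depends only on $L$, $T$ and the bounds of $\xi$ and $S$.

(ii) If $(Y',Z',K')$ corresponds to data $(\xi',F',S')$, then
\[
Y_{\tau_0}-Y'_{\tau_0}\le C\,\E\Big[\Big((\xi-\xi')^++\sup(S-S')^++\int_{\tau_0}^{\tau_1}(F-F')^+dr\Big)^2\Big|\F_{\tau_0}\Big]^{1/2},
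\]
where $F-F'$ may be evaluated along either solution.

(iii) Let $S_s=g(s,X_s)$, where $g$ is regular and $X$ is an It\^o process with bounded coefficients. If $\tau_1-\tau_0\le\delta$, then $|Y_{\tau_0}-\E[\xi|\F_{\tau_0}]|\le C\sqrt\delta$.
\end{lemma}

\begin{proof}
Put $\vartheta=\inf\{s\ge\tau_0:Y_s=S_s\}\wedge\tau_1$, so that $K$ is constant on $[\tau_0,\vartheta]$.

(i) A Girsanov transformation reduces the bound on $Y$ to the case $|F|\le L$. There we drop $K$ for the lower bound and stop at $\vartheta$ for the upper one. It\^o's formula for $e^{-Y}$ then bounds $\E[\int_\tau^{\tau_1}|Z|^2dr|\F_\tau]$ uniformly in the stopping time $\tau$. The energy inequality gives the second moment.

(ii) Linearization gives a positive solution $\Gamma$ of a linear SDE with bounded coefficients and $\Gamma_{\tau_0}=1$, such that
\begin{equation}\label{lin}
Y_{\tau_0}-Y'_{\tau_0}\le\E\Big[\Gamma_\vartheta(Y_\vartheta-Y'_\vartheta)+\int_{\tau_0}^\vartheta\Gamma(F-F')dr\Big|\F_{\tau_0}\Big].
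\end{equation}
Now $Y_\vartheta-Y'_\vartheta\le(\xi-\xi')^++\sup(S-S')^+$, and the Cauchy--Schwarz inequality applies.

(iii) By (i), $\E[\int_{\tau_0}^{\tau_1}|F|dr|\F_{\tau_0}]\le C\sqrt\delta$. Dropping $K$ gives the lower bound. For the upper bound, stop at $\vartheta$ and use $Y_\vartheta\le\xi+|S_\vartheta-S_{\tau_1}|$.
\end{proof}

\section{The game and a dynamic programming principle}

Player $j\in\{1,\dots,N\}$ has an observed action $u_j\in U_j$ and a hidden action $a_j\in A_j$. The sets $U_j$ and $A_j$ are compact metric spaces, possibly singletons. We write $v_j=(u_j,a_j)\in V_j$ and $v=(u,a)\in V=\prod_jV_j$. The index $-j$ refers to the other players. Let $\V$ be the set of $V$-valued progressively measurable processes, and let $\V^t$ consist of those which are progressive for $(\F^t_s)$.

For $(t,x)\in[0,T]\times\R^n$ and $v\in\V$, the state solves
\[
dX_s=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dB_s,\qquad X_t=x .
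\]
The payoff of player $j$ is $J_j(t,x;v)=Y^j_t$. Here $Y^j$ solves the RBSDE with terminal value $\Phi_j(X_T)$, obstacle $h_j(s,X_s)$ and generator $F_j(s,X_s,y,z,v_s)$, where
\[
F_j(t,x,y,z,v)=f_j(t,x,y,z,v)+\beta(t,x,v)\cdot z .
\]
By Girsanov's theorem, the last term means that the public signal $B$ has drift $\beta$. The game of \cite{L2} has $N=2$, $\beta=0$ and no hidden actions. The game of \cite{QZ} has $X=B$, no observed actions and no obstacles.

The following assumptions are in force throughout.

\medskip
$(H3.1)$ The functions $b,\sigma,\beta,f_j,\Phi_j$ are bounded and continuous. They are Lipschitz in $(t,x,y,z)$, uniformly in $v$.

$(H3.2)$ Each $h_j$ is regular, and $h_j(T,\cdot)\le\Phi_j$.
\medskip

We fix a Lipschitz constant $\kappa\ge0$ of the functions $f_j$ with respect to $z$.

\begin{definition}
A \emph{strategy} of player $j$ is a map $\alpha_j$ from observed control processes $u=(u_1,\dots,u_N)$ to $V_j$-valued controls with the following property. There is a partition $t=r_0<\dots<r_k=T$ such that, for all $l,u,u'$, we have $\alpha_j(u)=\alpha_j(u')$ a.e.\ on $[r_l,r_{l+1}]$, almost surely on the event $\{u=u'\text{ a.e.\ on }[t,r_l]\}$.
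\end{definition}

By induction over a common refinement of the partitions, a profile $\alpha$ has a unique \emph{outcome} $v=(u,a)$ with $v_j=\alpha_j(u)$ for all $j$. We set $J_j(t,x;\alpha)=J_j(t,x;v)$. Controls are identified with constant strategies.

\begin{definition}
For $\varepsilon\ge0$, let $\NE_\varepsilon(t,x)$ be the set of $e\in\R^N$ such that, for every $\gamma>0$, some profile $\alpha$ satisfies $|\E J(t,x;\alpha)-e|\le\gamma$ and
\[
J_j(t,x;\alpha'_j,\alpha_{-j})\le J_j(t,x;\alpha)+\varepsilon+\gamma\quad\text{a.s., for all $j$ and all strategies }\alpha_j'.
\]
The elements of $\NE=\NE_0$ are the \emph{Nash equilibrium payoffs}.
\end{definition}

Put $\mathcal H_j(t,x,y,q,M,v)=\frac12\operatorname{tr}(\sigma\sigma^TM)+b\cdot q+F_j(t,x,y,\sigma^Tq,v)$. The \emph{minmax function} $W_j$ is the bounded viscosity solution of
\begin{equation}\label{W}
\min\Big\{W_j-h_j,\ -\partial_tW_j-\min_{v_{-j}}\max_{v_j}\mathcal H_j(t,x,W_j,DW_j,D^2W_j,v)\Big\}=0,\qquad W_j(T,\cdot)=\Phi_j .
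\end{equation}
This is the upper Isaacs equation of \cite{BL} with drift $b+\sigma\beta$ and generator $f_j$. We use two facts from that paper.
\begin{itemize}
\item The upper value of the associated reflected game solves \eqref{W}, is Lipschitz in $x$ and satisfies the dynamic programming principle (Sections 3 and 4 there).
\item A bounded upper semicontinuous subsolution of \eqref{W} lies below every bounded lower semicontinuous supersolution (Theorem 5.1 there).
\end{itemize}
By the first fact and Lemma \ref{est}(i),(iii), $W_j$ is regular. Clearly $W_j\ge h_j$.

We now double the system. Put $\widehat F_j=\max_{a_j\in A_j}F_j$ and, for $j\le N$,
\[
g_j=h_j,\qquad g_{N+j}=W_j,\qquad F_{N+j}=\widehat F_j,\qquad\Phi_{N+j}=\Phi_j .
\]
Let $Y=Y^{t,x;v}\in\R^{2N}$ collect the solutions of the RBSDEs with generators $F_i$, obstacles $g_i(s,X_s)$ and terminal values $\Phi_i(X_T)$. We write $Y_t=(J,R)(t,x;v)$. By comparison, $R\ge J$ componentwise. Let $G_{t,s}[\xi]$ be the value at time $t$ of the same system with terminal value $\xi$ at time $s$. For $v\in\V^t$ the vector $Y_t$ is deterministic, and we define
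\[
\K(t,x)=\overline{\{Y^{t,x;v}_t:v\in\V^t\}},\qquad w(t,x,\lambda)=\max_{y\in\K(t,x)}\lambda\cdot y .
\]
The sets $\K(t,x)$ are uniformly bounded and lie in $\{y\ge g(t,x)\}$.

\begin{proposition}\label{dpp}
(a) For $v\in\V$, almost surely $Y_s\in\K(s,X_s)$ for all $s\in[t,T]$.

(b) If $v\in\V^t$, and $\xi$ is $\F^t_s$-measurable with $\xi\in\K(s,X_s)$ a.s., then $G_{t,s}[\xi]\in\K(t,x)$.

(c) The set $\K(t,x)$ is convex. Its Hausdorff distance to $\K(s,x')$ is at most $C(|x-x'|+|t-s|^{1/2})$.
\end{proposition}

\begin{proof}
By Lemma \ref{est}(i),(ii), $Y^{s,\zeta;v}_s$ is Lipschitz in the $\F_s$-measurable initial state $\zeta$, uniformly in $v$. Hence $\K$ is Lipschitz in $x$. By the same estimates and dominated convergence, $Y^{s,\zeta;v}_s$ is continuous in $v$ for convergence in measure.

(a) Fix $s$. Since $\F_r=\F_s\vee\F^s_r$, the pair $(X_s,v|_{[s,T]})$ is a limit in measure of pairs which equal $(x_k,v^k)\in\R^n\times\V^s$ on the sets of a finite $\F_s$-measurable partition. For such a pair, the solution at time $s$ equals $Y_s^{s,x_k;v^k}\in\K(s,x_k)$ on the $k$th set. Passing to the limit proves (a) for fixed $s$. By (c) and path continuity, it will then hold for all $s$ at once.

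(b) Split the probability space into countably many $\F^t_s$-measurable sets on which $(X_s,\xi)$ is within $\gamma$ of $(x_k,Y_s^{s,x_k;v^k})$, for some $x_k$ and $v^k\in\V^s$. Continue $v$ by $v^k$ on the $k$th set. The new control is in $\V^t$ and satisfies $|Y_s-\xi|\le C\gamma$. Thus $|Y_t-G_{t,s}[\xi]|\le C\gamma$.

(c) Let $s=t+\delta>t$. By (a) and Lemma \ref{est}(iii), every point of $\K(t,x)$ is within $C\sqrt\delta$ of the convex hull $\operatorname{co}\K(s,x)$. Conversely, consider a convex combination $\sum\pi_kY_s^{s,x;v^k}$ with $v^k\in\V^s$. Use a constant control on $[t,s]$, and then use $v^k$ on disjoint $\F^t_s$-measurable events of probabilities $\pi_k$. By Lemma \ref{est}(iii), $Y_t$ is within $C\sqrt\delta$ of the combination. So every point of $\operatorname{co}\K(s,x)$, and hence of $\operatorname{co}\K(t,x)$, is within $C\sqrt\delta$ of $\K(t,x)$. Letting $\delta\to0$ proves convexity for $t<T$, and $\K(T,x)$ is a point. The estimate in time follows.
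\end{proof}

\begin{remark}\label{gen}
The proof applies to any finite family of RBSDEs with generators among the $F_i$, regular obstacles and bounded Lipschitz terminal functions. The horizon is arbitrary, and $V$ may be replaced by a nonempty Borel subset.
\end{remark}

\section{Probabilistic interpretation of an Isaacs equation with gradient constraints}

We need $w$ only on the cone $D=\R^N\times(-\infty,0]^N$. Let $\nu=(\nu_1,\dots,\nu_N)$, where $\nu_j$ is a probability measure on $A_j$. For $j\le N$, put $(f_j^\nu,\beta_j^\nu)=(f_j,\beta)$, and let $(f^\nu_{N+j},\beta^\nu_{N+j})$ be the integral of $(f_j,\beta)$ in the variable $a_j$ against $\nu_j$. Then
\begin{equation}\label{minnu}
\lambda_iF_i=\min_\nu\lambda_i(f_i^\nu+\beta_i^\nu\cdot z),\qquad\lambda\in D,\quad i\le2N .
\end{equation}
Let $\theta=(\theta_i)_{i\le2N}$ range over $\theta_i\in\R^d$ with $|\theta_i|\le\kappa$. Let $\Sigma$ be the $(n+2N)\times d$ matrix whose first $n$ rows form $\sigma(t,x,u)$ and whose row $n+i$ is $\lambda_i(\theta_i+\beta_i^\nu(t,x,v))$. For $Q=(t,x,\lambda)$, $q\in\R^n$, $p\in\R^{2N}$ and a symmetric matrix $M$ of order $n+2N$, define
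\begin{align*}
\ell&=\tfrac12\operatorname{tr}(\Sigma\Sigma^TM)+b(t,x,u)\cdot q+\sum_{i=1}^{2N}\lambda_i\big(f_i^\nu(t,x,p_i,z_i,v)-\theta_i\cdot z_i\big),\\
H(Q,q,p,M)&=\sup_{v\in V,\ z\in(\R^d)^{2N}}\ \min_{\theta,\nu}\ \ell .
\end{align*}
The choices $z=0$ and $\theta=0$ show that $H$ is finite. With $H[w]=H(Q,D_xw,D_\lambda w,D^2_{(x,\lambda)}w)$, our equation is
\begin{equation}\label{pde}
\left\{\begin{aligned}
&\max\Big\{\min\Big\{-\partial_tw-H[w],\ \min_{i:\lambda_i>0}(\partial_{\lambda_i}w-g_i)\Big\},\ \max_{i:\lambda_i<0}(g_i-\partial_{\lambda_i}w)\Big\}=0,\\
&w(T,x,\lambda)=\lambda\cdot\Phi(x).
\end{aligned}\right.
\end{equation}
Here $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. If the $f_j$ do not depend on $z$, we may take $\kappa=0$, and both $z$ and $\theta$ disappear from $H$.

A \emph{face} of $D$ is a set obtained by prescribing the sign ($+$, $-$ or $0$) of each $\lambda_i$. On a face, the equation contains no derivative in the coordinates which vanish. Also, $H$ is continuous on each face. This is clear if $\kappa=0$. If $\kappa>0$, the choice $\theta_i=\kappa\operatorname{sgn}(\lambda_i)z_i/|z_i|$ shows that the supremum may be restricted to a locally bounded set of $z$.

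\begin{definition}
An upper semicontinuous function on $[0,T]\times\R^n\times D$ is a \emph{subsolution} of \eqref{pde} if it is at most $\lambda\cdot\Phi$ at time $T$ and, for each face $D'$, its restriction to $(0,T)\times\R^n\times D'$ is a viscosity subsolution in the usual sense \cite{CIL}. \emph{Supersolutions} are defined symmetrically. A \emph{viscosity solution} is both.
\end{definition}

\begin{theorem}\label{sol}
The function $w$ is a viscosity solution of \eqref{pde}.
\end{theorem}

\begin{proof}
Continuity follows from Proposition \ref{dpp}(c), and the terminal condition is clear. Fix $Q=(t,x,\lambda)$ with $0<t<T$. If $\lambda=0$, then $w$ vanishes on the face and the claim is trivial. Otherwise we discard the indices with $\lambda_i=0$, as Remark \ref{gen} allows. Let $\varphi$ be smooth with $\varphi(Q)=w(Q)$, and put $p=D_\lambda\varphi(Q)$. Below, $\ell$ is evaluated at $Q$ and at the derivatives of $\varphi$ at $Q$.

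\medskip\noindent{\bf Step 1: the subsolution property.}
Let $w-\varphi$ have a strict local maximum at $Q$. If $y\in\K(t,x)$ and $\lambda\cdot y=w(Q)$, then $\lambda'\mapsto\lambda'\cdot y-\varphi(t,x,\lambda')$ has a local maximum at $\lambda$, so $y=p$. Thus $p$ is the only maximizer, and $p\ge g(t,x)$. It remains to exclude that $p_i>g_i(t,x)$ whenever $\lambda_i>0$, while $(\partial_t\varphi+H[\varphi])(Q)<-\gamma$ for some $\gamma>0$.

Suppose that this happens. Using a countable dense set of pairs $(\theta,\nu)$, choose a Borel map $(v,z)\mapsto(\theta,\nu)$ for which $\partial_t\varphi(Q)+\ell<-\gamma$. Take $v\in\V^t$ with $Y_t$ close to $p$, evaluate the map at $(v_s,Z_s)$, and solve
\[
d\Lambda^i_s=\big(\lambda_i\theta_i+\Lambda^i_s\beta^\nu_i(s,X_s,v_s)\big)\cdot dB_s,\qquad\Lambda_t=\lambda .
\]
Put $Q_s=(s,X_s,\Lambda_s)$ and $\Delta_s=\varphi(Q_s)-\Lambda_s\cdot Y_s$. Let $\tau$ be the exit time of $(Q_s,Y_s)$ from the ball of small radius $r$ around $(Q,p)$. If $\Sigma_s$ is the diffusion matrix of $(X,\Lambda)$, the finite variation part of $d\Delta_s$ is
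\[
\Big[\partial_t\varphi+\tfrac12\operatorname{tr}(\Sigma_s\Sigma_s^TD^2\varphi)+b\cdot D_x\varphi+\sum_i\big(\Lambda^i_s(F_i-\beta_i^\nu\cdot Z^i_s)-\lambda_i\theta_i\cdot Z^i_s\big)\Big]ds+\Lambda_s\cdot dK_s .
\]
Before $\tau$, \eqref{minnu} gives $\Lambda^i_s(F_i-\beta^\nu_i\cdot Z^i_s)\le\Lambda^i_sf^\nu_i$. The remaining unbounded terms $\lambda_i\theta_i\cdot Z^i_s$ are exactly those of $\ell$. So the bracket is at most $-\gamma+Cr$, which is negative for small $r$. Also $\Lambda\cdot dK\le0$ before $\tau$, because $Y^i$ stays strictly above its obstacle when $\lambda_i>0$. Hence, with $r$ independent of $v$,
\[
\E\Delta_\tau\le\Delta_t=\lambda\cdot(p-Y_t),
\]
and the right side can be made arbitrarily small.

On the other hand, consider the compact set of pairs $(Q',y)$ at distance $r$ from $(Q,p)$ with $y\in\K(t',x')$. On this set $\varphi(Q')-\lambda'\cdot y>0$. For $Q'\ne Q$ this holds because the maximum is strict, and for $Q'=Q$ because $y\ne p$. By Proposition \ref{dpp}(a), $\Delta_\tau$ is therefore bounded below by a positive constant independent of $v$. This is a contradiction.

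\medskip\noindent{\bf Step 2: a lower bound for the backward semigroup.}
Now let $w-\varphi$ have a local minimum at $Q$. Then $p$ is a subgradient of the support function $w(t,x,\cdot)$. So $p\in\K(t,x)$ and $p\ge g(t,x)$. We may assume that $p_i>g_i(t,x)$ whenever $\lambda_i<0$. Fix a constant $v\in V$ and a vector $z$. We have to prove that
\begin{equation}\label{goal}
\partial_t\varphi(Q)+\min_{\theta,\nu}\ell\le0 .
\end{equation}
By gluing $\varphi$ to $-C\sqrt{1+|\lambda'|^2}$ away from $Q$, we may assume that $\varphi\le w$ for all $(t',x',\lambda')$, and that the derivatives of $\varphi$ of orders one to three are bounded.

Let $s=t+\delta$. Let $\Xi$ be the convex set of $\F^t_s$-measurable $\xi$ with $\xi\in\K(s,X_s)$. For $\xi\in\Xi$, write $\xi=\E\xi+\int_t^sZ^\xi dB$ and $\eta^2=\delta+\E|\xi-p|^2$. We claim that
\begin{equation}\label{low}
w(Q)\ge\lambda\cdot G_{t,s}[\xi]\ge\lambda\cdot\E\xi+\E\int_t^s\sum_i\lambda_iF_i(t,x,p_i,Z^{\xi,i}_r,v)dr-C\sqrt\delta\,\eta^2 .
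\end{equation}
The first inequality is Proposition \ref{dpp}(b). For the second, let $(\bar Y,\bar Z)$ solve the unreflected system with terminal value $\xi$. The standard BSDE estimate gives
\[
\E\sup_r|\bar Y_r-p|^2+\E\int_t^s|\bar Z_r|^2dr\le C\eta^2 .
\]
The process $\bar Z-Z^\xi$ is the martingale integrand of $\int_t^sF\,dr$, whose $L^2$ norm is at most $C\sqrt\delta\eta$. Hence $\E\int_t^s|\bar Z-Z^\xi|dr\le C\delta\eta$. Replacing $(r,X_r,\bar Y_r)$ by $(t,x,p)$ in the generator costs at most
\[
C\,\E\int_t^s\big[(\delta+|X_r-x|)(1+|\bar Z_r|)+|\bar Y_r-p|\big]dr\le C\delta\eta .
\]
Since $\sqrt\delta\le\eta$, the second inequality in \eqref{low} holds with $\bar Y_t$ in place of $G_{t,s}[\xi]$.

For $\lambda_i>0$ we use $G^i_{t,s}[\xi]\ge\bar Y^i_t$. For $\lambda_i<0$, \eqref{lin} gives
\[
G^i_{t,s}[\xi]-\bar Y^i_t\le\E\big[\Gamma_\vartheta(g_i(\vartheta,X_\vartheta)-\bar Y^i_\vartheta)^+\big].
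\]
The positive part is at most $C\sqrt\delta$, by Lemma \ref{est}(iii) and $\xi_i\ge g_i(s,X_s)$. Since $p_i>g_i(t,x)$, Chebyshev's inequality shows that it vanishes outside an event $\Omega'$ of probability at most $C\eta^2$. Finally,
\[
\E[\Gamma_\vartheta1_{\Omega'}]\le2\mathbb P(\Omega')+\E|\Gamma_\vartheta-1|^2\le C\eta^2 .
\]
This proves \eqref{low}.

\medskip\noindent{\bf Step 3: duality.}
Let $\Pi$ be the compact convex set of pairs $(k,l)$ given, as $(\theta,\nu)$ varies, by
\[
k_i=\lambda_i(\theta_i+\beta^\nu_i(t,x,v)),\qquad l=\sum_i\lambda_i\big(f_i^\nu(t,x,p_i,z_i,v)-\theta_i\cdot z_i\big).
\]
For every $z'$ we have
\[
\sum_i\lambda_iF_i(t,x,p_i,z'_i,v)\ge\min_{\Pi}\Big(l+\sum_ik_i\cdot z_i'\Big).
\]
Indeed, take $\nu$ optimal in \eqref{minnu} at $z'$, and take $\theta_i$ with $f^\nu_i(z_i')-f^\nu_i(z_i)=\theta_i\cdot(z_i'-z_i)$.

For a $\Pi$-valued $(\F^t_r)$-progressive process $(k,l)$, put $\Lambda=\lambda+\int_t^\cdot k\,dB$. With $\rho=C\sqrt\delta$, \eqref{low} and measurable selection yield
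\[
w(Q)+\rho\delta\ge\sup_{\xi\in\Xi}\ \min_{(k,l)}\ \E\Big[\Lambda_s\cdot\xi-\rho|\xi-p|^2+\int_t^sl_r\,dr\Big].
\]
These processes form a convex weakly compact subset of $L^2$. The functional is affine and continuous in $(k,l)$, and concave and continuous in $\xi$. By Sion's minimax theorem \cite{Si}, there is one process $(k,l)$ for which the expectation is at most $w(Q)+\rho\delta$ for every $\xi\in\Xi$.

Choose for $\xi$ the projection of $p+\Lambda_s/(2\rho)$ on $\K(s,X_s)$. Put $\zeta=\xi-p$ and $Q_s=(s,X_s,\Lambda_s)$. By the characterization of the projection,
\[
(\Lambda_s-2\rho\zeta)\cdot\xi=w(s,X_s,\Lambda_s-2\rho\zeta)\ge\varphi(Q_s)-2\rho\zeta\cdot D_\lambda\varphi(Q_s)-C\rho^2|\zeta|^2 .
\]
For small $\delta$ it follows that
\[
\Lambda_s\cdot\xi-\rho|\zeta|^2\ge\varphi(Q_s)+2\rho\zeta\cdot(p-D_\lambda\varphi(Q_s))+\tfrac\rho2|\zeta|^2\ge\varphi(Q_s)-2\rho|D_\lambda\varphi(Q_s)-p|^2 .
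\]
The last square has expectation at most $C\delta$. It\^o's formula now gives
\[
\varphi(Q)+C\delta^{3/2}\ge\E\Big[\varphi(Q_s)+\int_t^sl_r\,dr\Big]\ge\varphi(Q)+\delta\Big(\partial_t\varphi(Q)+\min_{\theta,\nu}\ell\Big)-C\delta^{3/2}.
\]
Letting $\delta\to0$ proves \eqref{goal}.
\end{proof}

The variable $z$ in $H$ is unbounded, so the usual structure condition for comparison is not immediate. We eliminate $z$ by rescaling one of the two viscosity inequalities.

\begin{theorem}\label{comp}
Let $w_1$ be a subsolution and $w_2$ a supersolution of \eqref{pde}, with $|w_1|+|w_2|\le C(1+|\lambda|)$. Then $w_1\le w_2$ for $t>0$. In particular, $w$ is the only viscosity solution with this growth.
\end{theorem}

\begin{proof}
Suppose not. Put
\[
\chi_0=\gamma\big(e^{L_0(T-t)}(1+|x|^2+|\lambda|^2)+1/t\big),
\]
where $L_0$ is large and depends only on the data. For small $\gamma>0$, the function $w_1-w_2-\chi_0$ has a positive maximum at a point $\hat Q=(\hat t,\hat x,\hat\lambda)$ with $0<\hat t<T$. We work on the face of $\hat\lambda$ and discard the indices with $\hat\lambda_i=0$.

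Put $\chi=\chi_0+|Q-\hat Q|^4$. Let $(Q,Q')$ maximize
\[
w_1(Q)-\chi(Q)-w_2(Q')-|Q-Q'|^2/(2\epsilon)
\]
over a compact neighborhood of $(\hat Q,\hat Q)$. As $\epsilon\to0$, we have $Q,Q'\to\hat Q$ and $|Q-Q'|^2/\epsilon\to0$. Write $(c,q,p)=(Q-Q')/\epsilon$. By \cite[Theorem 3.2]{CIL}, there are a limiting superjet of $w_1-\chi$ at $Q$ and a limiting subjet of $w_2$ at $Q'$, both with first order part $(c,q,p)$, whose blocks $M,M'$ in the variables $(x,\lambda)$ satisfy
\begin{equation}\label{sums}
\operatorname{tr}(\Sigma\Sigma^TM)-\operatorname{tr}(\Sigma'\Sigma'^TM')\le\frac3\epsilon|\Sigma-\Sigma'|^2\quad\text{for all }\Sigma,\Sigma' .
\end{equation}

We first remove the constraints. For small $\epsilon$, the derivative $\partial_{\lambda_i}\chi(Q)$ has the sign of $\hat\lambda_i$ and stays away from zero, while $g_i(t,x)-g_i(t',x')\to0$. If $\hat\lambda_i<0$, the subsolution inequality gives $p_i+\partial_{\lambda_i}\chi\ge g_i(t,x)$, so $p_i>g_i(t',x')$. The supersolution inequality therefore yields
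\begin{equation}\label{sup}
c+H(Q',q,p,M')\le0,
\end{equation}
together with $p_i\ge g_i(t',x')$ whenever $\hat\lambda_i>0$. For these indices $p_i+\partial_{\lambda_i}\chi>g_i(t,x)$. Thus the subsolution inequality gives
\[
c+\partial_t\chi+H(Q,q+D_x\chi,p+D_\lambda\chi,M+D^2\chi)\ge0 .
\]
The derivatives of $\chi$ change $H$ by at most $C(|D_x\chi|+|\lambda||D_\lambda\chi|+(1+|\lambda|^2)|D^2\chi|)$. For $L_0$ large and $\epsilon$ small, we obtain
\begin{equation}\label{sub}
c+H(Q,q,p,M)\ge\gamma .
\end{equation}

Let $\ell$ and $\ell'$ be the expressions which define $H$ in \eqref{sub} and \eqref{sup}. Choose $(v,z)$ such that $c+\ell\ge\gamma/2$ for all $(\theta,\nu)$. For this $(v,z)$, choose $(\theta',\nu)$ with $c+\ell'\le0$. Put
\[
k=\min\{1,\min_i\lambda_i/\lambda_i'\},\qquad\theta_i=k\lambda_i'\theta_i'/\lambda_i .
\]
Then $|\theta_i|\le\kappa$, $0\le1-k\le C|Q-Q'|$, and
\[
\gamma/2\le\big(c+\ell(\theta,\nu)\big)-k\big(c+\ell'(\theta',\nu)\big).
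\]
The terms linear in $z$ cancel, since $\lambda_i\theta_i=k\lambda_i'\theta_i'$. By $(H3.1)$, the two diffusion matrices satisfy $|\Sigma-\sqrt k\,\Sigma'|\le C|Q-Q'|$. So \eqref{sums} bounds the second order terms by $C|Q-Q'|^2/\epsilon$. The terms containing $c$ and $q$ have the same bound. The terms containing $f^\nu_i$ contribute at most $C|Q-Q'|$, because $f_i^\nu$ is bounded and Lipschitz. Letting $\epsilon\to0$ gives $\gamma\le0$, a contradiction. Uniqueness at $t=0$ follows by continuity.
\end{proof}

\section{Nash equilibrium payoffs}

The next theorem, proved in Section 6, identifies $R_j$ as a best-reply value.

\begin{theorem}\label{reply}
Let $(t,x)\in[0,T)\times\R^n$ and $\gamma>0$.

(i) If $\alpha$ has outcome $v$, then each player $j$ has a control $v_j'$ with $J_j(t,x;v_j',\alpha_{-j})\ge R_j(t,x;v)-\gamma$ a.s.

(ii) Every $v\in\V$ is the outcome of a profile $\alpha$ such that $J_j(t,x;\alpha_j',\alpha_{-j})\le R_j(t,x;v)+\gamma$ a.s., for all $j$ and $\alpha_j'$.
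\end{theorem}

We can now prove the main result. In its statement, $\lambda\in\R^N$, $\mu\in\R^N_+$ and $|\mu|_1=\sum_j\mu_j$.

\begin{theorem}\label{main}
Assume $(H3.1)$ and $(H3.2)$. Equation \eqref{pde} has a unique viscosity solution $w$ with the growth of Theorem \ref{comp}. For $(t,x)\in[0,T)\times\R^n$ and $\varepsilon\ge0$, the set $\NE_\varepsilon(t,x)$ is compact and convex, and
\begin{equation}\label{formula}
\max_{e\in\NE_\varepsilon(t,x)}\lambda\cdot e=\inf_{\mu\in\R^N_+}\big\{w(t,x,\lambda+\mu,-\mu)+\varepsilon|\mu|_1\big\}.
\end{equation}
It is nonempty if and only if
\[
\varepsilon\ge\varepsilon_*(t,x):=-\min_{\mu\in\R^N_+,\,|\mu|_1=1}w(t,x,\mu,-\mu).
\]
In particular, a Nash equilibrium payoff exists if and only if $w(t,x,\mu,-\mu)=0$ for all $\mu\in\R^N_+$.
\end{theorem}

\begin{proof}
The first assertion is Theorems \ref{sol} and \ref{comp}. We claim that
\begin{equation}\label{slice}
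\NE_\varepsilon(t,x)=\{e:\ (e,r)\in\K(t,x)\text{ for some $r$ with }r_j\le e_j+\varepsilon\text{ for all }j\}.
\end{equation}
Let $e\in\NE_\varepsilon(t,x)$, and let $v$ be the outcome of a profile associated with $\gamma$. Theorem \ref{reply}(i) gives $R_j\le J_j+\varepsilon+\gamma$ a.s. By Proposition \ref{dpp}(a),(c), $\E(J,R)\in\K(t,x)$. Letting $\gamma\to0$ and using compactness proves one inclusion.

Conversely, let $(e,r)$ be as in \eqref{slice}. Choose $v\in\V^t$ with $|(J,R)-(e,r)|\le\gamma$. Against the profile of Theorem \ref{reply}(ii), no player gains more than $\varepsilon+3\gamma$. This proves \eqref{slice}, and hence compactness and convexity.

By \eqref{slice}, the left side of \eqref{formula} equals
\[
\max_{(e,r)\in\K(t,x)}\ \inf_{\mu\ge0}\ \{\lambda\cdot e+\mu\cdot(e-r)+\varepsilon|\mu|_1\},
\]
and the minimax theorem gives \eqref{formula}. In the same way, the least $\varepsilon$ for which the set is nonempty is $\min_{\K(t,x)}\max_j(r_j-e_j)=\varepsilon_*(t,x)$. Finally, $w(t,x,\mu,-\mu)\le0$ because $R\ge J$.
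\end{proof}

The next example shows that the additional $N$ variables cannot simply be dropped.

\begin{example}\label{ex}
Let $N=T=2$, with no state, no hidden actions and $\beta=0$. Only player 1 acts, with $u\in[0,1]$. For a parameter $c\ge0$, put
\[
f_1=-2(s-1)^+u,\quad f_2=2c(s-1)^+u,\quad\Phi_1=\Phi_2=0,\quad h_1=\max(1-2s,-1),\quad h_2=-1 .
\]
Then $W_1=h_1^+$ and $W_2=0$. With $m=\E\int_1^22(s-1)u_s\,ds$, which ranges over $[0,1]$, we find
\[
\K(1)=\{(-m,cm,0,cm):0\le m\le1\},\qquad\K(0)=\{(1,cm,1,cm):0\le m\le1\}.
\]
By \eqref{slice}, $\NE(1)=\{(0,0)\}$ and $\NE(0)=\{1\}\times[0,c]$. The data on $[0,1]$, the minmax functions and $\NE(1)$ do not depend on $c$, but $\NE(0)$ does.
\end{example}

We close with a sufficient condition for $\varepsilon_*=0$. Without hidden actions it is the Isaacs condition of \cite{BCR,L2}. Without observed actions it is the pointwise Nash condition of \cite{HLP,KL}, with no continuity required of the equilibria.

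\begin{theorem}\label{exist}
Suppose, in addition, that for all values of the arguments:

(a) $\max_{u_j}\min_{v_{-j}}\max_{a_j}\mathcal H_j=\min_{v_{-j}}\max_{v_j}\mathcal H_j$ for each $j$;

(b) the static game with payoffs $a\mapsto F_j(t,x,y_j,z_j,u,a)$, $j\le N$, has a pure Nash equilibrium.

\noindent Then $\NE(t,x)\ne\emptyset$ for all $(t,x)\in[0,T)\times\R^n$.
\end{theorem}

\section{Proofs of Theorems \ref{reply} and \ref{exist}}

Fix $j$. Let $\widehat Y$ solve the RBSDE with generator $\widehat F_j$, obstacle $h_j$ and terminal function $\Phi_j$, and let $\widehat G$ be its backward semigroup. Neither depends on $a_j$. By comparison, $Y^j\le\widehat Y$. Equality holds when $a_j$ is a measurable maximizer of $F_j$ along $(\widehat Y,\widehat Z)$.

Let $\delta=T/m$ and $t_k=k\delta$. Starting from $W^\pm(T,\cdot)=\Phi_j$, define
\begin{align*}
W^+(t_k,x)&=\inf_{\bar v\in V_{-j}}\ \sup_{v\in\V^{t_k},\ v_{-j}\equiv\bar v}\widehat G_{t_k,t_{k+1}}[W^+(t_{k+1},X_{t_{k+1}})],\\
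W^-(t_k,x)&=\sup_{\psi}\ \inf_{v\in\V^{t_k},\ u_j=\psi(v_{-j})}\widehat G_{t_k,t_{k+1}}[W^-(t_{k+1},X_{t_{k+1}})].
\end{align*}
Here $X_{t_k}=x$, and $\psi:V_{-j}\to U_j$ is Borel. By Lemma \ref{est}, these functions are Lipschitz in $x$, bounded uniformly in $m$, and at least $h_j$.

\begin{lemma}\label{scheme}
As $m\to\infty$, the function $\mathcal D_m=(W^+-W_j)^++(W_j-W^-)^+$ tends to zero, uniformly on bounded sets of grid points $(t_k,x)$. Under condition (a) of Theorem \ref{exist}, this remains true if only constant maps $\psi$ are allowed.
\end{lemma}

\begin{proof}
We follow the method of \cite{BS}. Let $\overline W$ be the upper relaxed limit of $W^+$, and $\underline W$ the lower relaxed limit of $W^-$. By comparison for \eqref{W}, it suffices to show that they are a subsolution and a supersolution.

By induction and Proposition \ref{dpp}(b), applied to the single equation for $\widehat Y$, the numbers $W^\pm(t_k,x)$ lie between the infimum and the supremum of $\widehat Y_{t_k}^{t_k,x;v}$ over $\V^{t_k}$. Lemma \ref{est}(iii) then gives $|W^\pm(t_k,x)-\Phi_j(x)|\le C\sqrt{T-t_k}$. This settles the terminal condition.

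Let $\varphi$ touch $\overline W$ from above, or $\underline W$ from below, at a point $(t,x)$ with $t<T$. We may assume that the contact is strict and global, and that $\varphi$ and its derivatives are bounded. Along a subsequence there are grid points $(s_m,x_m)\to(t,x)$ and constants $c_m\to0$ such that $\varphi+c_m$ touches $W^+$ from above, respectively $W^-$ from below, at $(s_m,x_m)$.

Start $X$ from $(s_m,x_m)$, and put $P_r=\varphi(r,X_r)+c_m$. Let $\bar Y$ solve the unreflected equation with generator $\widehat F_j$ and terminal value $P_{s_m+\delta}$. By It\^o's formula, $\bar Y-P$ solves a linear BSDE with bounded source and zero terminal value. Thus $|\bar Y-P|\le C\delta$ and, uniformly in $v$,
\[
\bar Y_{s_m}-P_{s_m}=\E\int_{s_m}^{s_m+\delta}I(v_r)dr+o(\delta),\qquad I(v)=\partial_t\varphi+\max_{a_j}\mathcal H_j(t,x,\varphi,D\varphi,D^2\varphi,v).
\]
In $I$, the function $\varphi$ and its derivatives are evaluated at $(t,x)$.

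In the first case we may suppose that $\varphi(t,x)>h_j(t,x)$. Then $\bar Y$ stays above $h_j$ outside an event of probability $O(\delta^3)$. Lemma \ref{est}(ii), with obstacles $h_j$ and $h_j\wedge\bar Y$, gives $\widehat G[P_{s_m+\delta}]\le\bar Y_{s_m}+O(\delta^{3/2})$. The definition of $W^+$ now yields $\max_{u_j}I\ge0$ for every $v_{-j}$.

In the second case, $\widehat G[W^-(s_m+\delta,X_{s_m+\delta})]\ge\bar Y_{s_m}$. Taking for $\psi$ a Borel maximizer of $I$ in $u_j$, we obtain $\min_{v_{-j}}\max_{u_j}I\le0$. Under (a), a constant $\psi$ gives the same inequality. Since $\underline W\ge h_j$, the proof is complete.
\end{proof}

The expressions optimized in the definition of $W^\pm$ are Lipschitz in $x$, uniformly in the controls. So, to any prescribed accuracy, there are nearly optimal choices $\bar v(t_k,x)$ and $\psi(t_k,x)$ which are constant in $x$ on the sets of a countable Borel partition. We say that the other players \emph{punish} $j$ if they use $\bar v(t_k,X_{t_k})$ on each $[t_k,t_{k+1})$. We say that $j$ \emph{defends} if he uses $u_j=\psi(t_k,X_{t_k})(v_{-j})$ there.

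Apply Proposition \ref{dpp}(a) on each interval, with the restricted action sets allowed by Remark \ref{gen}, and use Lemma \ref{est}(ii). If the accuracy is fine enough, backward induction shows that punishment from $t_k$ on gives $\widehat Y_{t_k}\le W^+(t_k,X_{t_k})+\delta$. Likewise, defense gives $\widehat Y_{t_k}\ge W^-(t_k,X_{t_k})-\delta$. Both statements localize to events in $\F_{t_k}$.

Now fix the initial point $(t,x)$. Let $t\le\tau\le\bar\tau\le\tau+\delta$ be stopping times, with $\bar\tau$ taking values in the grid. By Lemma \ref{est}(iii) and the regularity of $W_j$,
\begin{align}
\widehat Y_\tau&\le W_j(\tau,X_\tau)+\mathcal E_m&&\text{if $j$ is punished from $\bar\tau$ on},\label{pun}\\
\widehat Y_\tau&\ge W_j(\tau,X_\tau)-\mathcal E_m&&\text{if $j$ defends from $\bar\tau$ on},\label{def}
\end{align}
where $\mathcal E_m=C\sqrt\delta+\E[\max_{t_k\ge t}\mathcal D_m(t_k,X_{t_k})|\F_\tau]$. Since $\mathcal D_m$, $b$ and $\sigma$ are bounded, Lemma \ref{scheme} gives constants $\gamma_m\to0$ with $\E[\mathcal E_m^2|\F_t]^{1/2}\le\gamma_m$ for all controls and stopping times.

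\begin{proof}[Proof of Theorem \ref{reply}]
(i) Along $v$, let $\tau$ be the first time $s\ge t$ at which $Y^{N+j}_s=W_j(s,X_s)$. Then $\tau\le T$. Let $\bar\tau$ be the first grid point not smaller than $\tau$.

Let player $j$ use $u_j$ before $\bar\tau$ and defend afterwards, while the others use $\alpha_{-j}$. This defines $u'$ and $v'_{-j}$ by induction over a common refinement of all the partitions, because on each interval the past determines $v'_{-j}$, which in turn determines $u_j'$. Before $\bar\tau$ we have $(u',v'_{-j})=(u,v_{-j})$. Let $\widehat Y'$ be the corresponding solution, and choose $a_j'$ so that $J_j(t,x;v')=\widehat Y'_t$. No strategy reacts to $a_j'$, so $v'$ is the outcome of $(v_j',\alpha_{-j})$.

On $[t,\tau]$, the process $Y^{N+j}$ is not pushed and lies above $h_j$. So it solves there the same RBSDE as $\widehat Y'$, with terminal value $W_j(\tau,X_\tau)$. By \eqref{def} and Lemma \ref{est}(ii),
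\begin{equation}\label{Rle}
R_j(t,x;v)\le\widehat Y'_t+C\gamma_m .
\end{equation}
It remains to take $m$ large.

(ii) Construct the punishments of all players on the same grid. Given observed controls $u'$, consider the first grid point $t_k\ge t$ such that $u'\ne u$ on a subset of $[t,t_k]$ of positive measure. Let $j$ be the least index for which $u'_j$ differs from $u_j$ in this sense. Each player $i$ follows $v_i$ until $t_k$. Afterwards the players $i\ne j$ punish $j$, computing the state from $u'$, and $j$ goes on with $v_j$. These rules are strategies, and their outcome is $v$.

Suppose that only $j$ deviates, with outcome $v'$ and solution $\widehat Y'$. Put
\[
\tau=\inf\Big\{s\ge t:\int_t^s1_{\{u'_j\ne u_j\}}dr>0\Big\}\wedge T .
\]
Let $\bar\tau$ be the first grid point larger than $\tau$, with $\bar\tau=T$ if $\tau=T$. Player $j$ is punished from $\bar\tau$ on, and $(u',v'_{-j})=(u,v_{-j})$ before $\tau$. By \eqref{pun},
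\[
\widehat Y'_\tau\le W_j(\tau,X_\tau)+\mathcal E_m\le Y^{N+j}_\tau+\mathcal E_m .
\]
On $[t,\tau]$, the equations for $\widehat Y'$ and $Y^{N+j}$ have the same generator, and $h_j\le W_j$. Lemma \ref{est}(ii) gives $J_j(t,x;v')\le\widehat Y'_t\le R_j(t,x;v)+C\gamma_m$.
\end{proof}

\begin{remark}
For $N=2$ without hidden actions, \cite{L2} allows nonanticipative strategies whose delays are stopping times $S_l(\cdot)$. That class gives the same sets $\NE_\varepsilon$. Our strategies belong to it once a player's own past is eliminated by induction, and every deviation can be replaced by a control. So (ii) persists.

For (i), let $\Psi$ be the nonanticipative map which responds to $v_{-j}$ by using $u_j$ before $\bar\tau$ and defending afterwards. Put $u^0=u_j$ and $u^{l+1}=\Psi(\alpha_{-j}(u^l))$. By induction, $u^{l+1}=u^l$ up to time $S_l(u^l)$. A control $u'_j$ which agrees with each $u^l$ up to that time satisfies $S_l(u_j')=S_l(u^l)$, and these times reach $T$ almost surely. Thus $u_j'=\Psi(\alpha_{-j}(u_j'))$, and the rest of the proof is unchanged.
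\end{remark}

\begin{proof}[Proof of Theorem \ref{exist}]
By (a), we may use constant maps $\psi$. All players can then defend at the same time, from the first grid point not smaller than $t$. With a constant action before that point, this defines $u$ and $X$, both adapted to $(\F^t_s)$. For every hidden control $a$, the proof of \eqref{Rle} applies with $v'=v=(u,a)$. It gives $R_j\le\widehat Y^j_t+C\gamma_m$ for all $j$. By \eqref{slice} and compactness, it suffices to find an $(\F^t_s)$-progressive $a$ for which all the differences $\widehat Y^j_t-J_j$ are small. We use the classical devices of approximate selection and chattering.

Fix $\gamma,r>0$. By (b) and continuity, the compact set $\{(s,x,y,z,u):|x|+|y|+|z|\le r\}$ is covered by finitely many open sets, on each of which a fixed profile $a^k$ is a $\gamma$-equilibrium of the static game. Take a subordinate Lipschitz partition of unity $(\pi_k)_{k\ge1}$ with compact supports. Put $\pi_0=1-\sum_{k\ge1}\pi_k$, and let $a^0$ be arbitrary.

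The generators $\bar F_j=\sum_k\pi_kF_j(\cdot,a^k)$ are Lipschitz in $(y,z)$. So the coupled system of $N$ RBSDEs with data $(\Phi_j,\bar F_j,h_j)$ has an $(\F^t_s)$-adapted solution $(\tilde Y,\tilde Z,\tilde K)$, by the contraction argument of \cite{EK} applied componentwise. The bounds of Lemma \ref{est}(i) hold uniformly in $\gamma$ and $r$.

Evaluate the $\pi_k$ along this solution. Let $a^{(l)}_s=a^k$ when the fractional part of $ls$ lies in $[\sum_{i<k}\pi_i,\sum_{i\le k}\pi_i)$. By the Riemann--Lebesgue lemma and dominated convergence,
\[
O^l_s=\int_t^s\big(F_j(\cdot,X,\tilde Y^j,\tilde Z^j,u,a^{(l)})-\bar F_j\big)ds'
\]
satisfies $\E\sup_s|O_s^l|^2\to0$. The process $\tilde Y^j-O^l$ solves the RBSDE of player $j$ for $(u,a^{(l)})$, with terminal value, obstacle and argument $y$ shifted by $O^l$. Lemma \ref{est}(ii) gives $J_j(t,x;u,a^{(l)})\to\tilde Y^j_t$. Moreover, along $(X,\tilde Y^j,\tilde Z^j,u,a^{(l)})$,
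\[
\widehat F_j-F_j\le\gamma+\frac Cr(1+|\tilde Z|)(|X|+|\tilde Y|+|\tilde Z|).
\]
Lemma \ref{est}(i),(ii) now gives $\limsup_l(\widehat Y^j_t-J_j)\le C(\gamma+1/r)$, which is arbitrarily small.
\end{proof}

\end{document}
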